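# A Short Proof of Marshall's Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marshall proved that a truncated quadratic module, taken modulo the ideal of all polynomials vanishing on the associated semialgebraic set, is closed and is cut out by its normalized positive functionals. Consequently Lasserre's relaxations, taken modulo this ideal, have no duality gap. We deduce the full theorem from one application of Gordan's alternative, after absorbing the square roots of the constraints into the squares. A final section abridges Marshall's reduction of stable problems with non-constant objective to the compact case.

Lasserre's method [5] bounds a polynomial from below on a basic closed semialgebraic set by solving a dual pair of semidefinite programs. Lasserre showed that the two programs have the same value when the set has an interior point. In [6, Theorem 3.1 and Corollary 3.2] Marshall removes this hypothesis by working modulo the vanishing ideal of the set.

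Marshall's proof adapts an argument of Powers and Scheiderer [8]. It divides each space of multipliers by an annihilator, parametrizes the truncated module by a homogeneous map, and shows that this map has closed image. It then separates a point from the closed cone and repairs the separating functional if it vanishes at $1$. Variants of this closedness argument appear in [10] [11, Section 10.1] [12, Section 2] and, recently, in [3]. For unweighted sums of squares on a totally real variety there is a shorter proof of closedness, recorded by Blekherman, Smith and Velasco [1, Lemma 2.1]. It uses the compact set of squares of unit vectors, and it is the closest predecessor of the proof given here.

We take that compact set from [1] and make two changes. First, we write each weighted square $gh^2$ as the square of the function $\sqrt g\,h$. This disposes of the annihilators. Second, given $f$ outside the cone, we adjoin $-f$ to the compact set and separate the result from the origin. The functional obtained is automatically positive at $1$, and closedness of the cone becomes a consequence instead of a prerequisite. Both devices are familiar elsewhere, the first from orthogonal polynomials and the second from linear inequalities. What is offered here is their application to Marshall's theorem.

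Section 1 fixes notation, and Section 2 proves the one fact from convexity that we need. Section 3 contains the proof of the theorem and a comparison with the earlier proofs. Section 4, which is independent of the rest, treats the stability results of [6].

## 1 Lower Bounds Modulo the Vanishing Ideal

We follow the notation of [6]. Let $S=\{g_1,\dots,g_s\}$ be a finite set of non-zero polynomials in $\mathbb R[\underline x]=\mathbb R[x_1,\dots,x_n]$. (A zero constraint can be discarded.) Put $g_0=1$, $v_i=\deg(g_i)$ and
$$K_S=\{p\in\mathbb R^n \mid g_i(p)\ge 0,\ i=1,\dots,s\}.$$
This set may be unbounded, have empty interior, or be empty. The quadratic module $M_S$ consists of the finite sums of terms $g_ih^2$ with $0\le i\le s$ and $h\in\mathbb R[\underline x]$.

Fix a positive integer $d$. Let $P_d$ be the space of polynomials of degree $\le 2d$. Let $H_i$ be the space of polynomials of degree $\le d-v_i/2$, so $H_i=\{0\}$ if $v_i>2d$. The truncated module $M_d\subseteq P_d$ consists of the finite sums of terms $g_ih^2$ with $0\le i\le s$ and $h\in H_i$.

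Let $\mathfrak a$ be the ideal of all polynomials vanishing on $K_S$. We identify the coset $f'=f+\mathfrak a$ with the function that $f$ defines on $K_S$. The images $P'_d$ and $M'_d$ of $P_d$ and $M_d$ are then a finite dimensional space of functions on $K_S$ and a convex cone in that space. Put
$$K'_d=\{L\colon P'_d\to\mathbb R \mid L\text{ is linear},\ L(1)=1,\ L(M'_d)\ge 0\}.$$
For $f\in P_d$, the values of the two relaxations are
$$f'_{(d)}=\sup\{\lambda\in\mathbb R\mid f'-\lambda\in M'_d\},\qquad \bar f'_{(d)}=\inf\{L(f')\mid L\in K'_d\},$$
where $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. The same definitions without primes give $K_d$, $f_{(d)}$ and $\bar f_{(d)}$. Finally, $f^{\rm sos}=\sup\{\lambda\in\mathbb R\mid f-\lambda\in M_S\}$.

## 2 Gordan's Alternative

The following lemma is standard, and for finite sets it goes back to Gordan [2].

**Lemma 2.1** *Let $T$ be a non-empty compact subset of a finite dimensional real vector space. If $0$ is not in the convex hull of $T$, then some linear functional is strictly positive on $T$.*

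**Proof** Identify the space with $\mathbb R^N$. By Carathéodory's theorem [9, Theorem 17.1], every point of the convex hull is a convex combination of $N+1$ points of $T$. The hull is therefore compact, so it has a point $u\ne0$ of least Euclidean norm. For $z\in T$ and $0<\epsilon\le1$ we have $\|u+\epsilon(z-u)\|^2\ge\|u\|^2$. Expanding, dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\langle u,z\rangle\ge\|u\|^2>0$. ∎

## 3 The Duality Theorem

**Theorem 3.1** [6] *For every $S$ and $d$, with $\mathfrak a$ the ideal of all polynomials vanishing on $K_S$:*

(1) *$M'_d$ is closed in $P'_d$.*

(2) $M'_d=\bigcap_{L\in K'_d}\{f\in P'_d\mid L(f)\ge0\}$.

**Proof** Since $g_i\ge0$ on $K_S$, the set
$$W_i=\{\sqrt{g'_i}\;h'\mid h\in H_i\}$$
is a finite dimensional space of real functions on $K_S$. Multiplication is a bilinear map $W_i\times W_i\to P'_d$, so squaring is continuous. Choose any norm on each $W_i$ and put
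$$B=\bigcup_{i=0}^s\{w^2\mid w\in W_i,\ \|w\|=1\}.$$
Then $B$ is compact, its members are non-negative functions that are not identically zero, and $M'_d$ is the set of their non-negative linear combinations.

Let $f\in P'_d\setminus M'_d$. If $0$ were in the convex hull of $B\cup\{-f\}$, we would have
$$tf=\sum_j t_jb_j,\qquad b_j\in B,\quad t,t_j\ge0,\quad t+\sum_jt_j=1.$$
Here $t>0$ is impossible because $f\notin M'_d$. Also $t=0$ is impossible, because then some $t_j>0$ and the right side is positive wherever $b_j$ is.

By Lemma 2.1 there is a linear functional $L$ with $L(f)<0$ and $L>0$ on $B$, hence on $M'_d\setminus\{0\}$. As $f\neq0$, the set $K_S$ is non-empty, so $1\in M'_d\setminus\{0\}$. Thus $L/L(1)$ belongs to $K'_d$ and is negative at $f$. This proves $\supseteq$ in (2), and $\subseteq$ holds by definition. An intersection of closed half-spaces is closed, so (1) follows. ∎

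**Corollary 3.2** [6] *If $f\in P_d$ then $f'_{(d)}=\bar f'_{(d)}$. If this value is finite, the supremum defining $f'_{(d)}$ is attained.*

**Proof** Let $\lambda\in\mathbb R$. By Theorem 3.1(2), $f'-\lambda\in M'_d$ if and only if $L(f')\ge\lambda$ for all $L\in K'_d$, that is, if and only if $\lambda\le\bar f'_{(d)}$. ∎

**Corollary 3.3** [6] *Suppose $\mathfrak a\subseteq M_S$. Then $\bar f_{(d)}\le f^{\rm sos}$ whenever $2d\ge\deg(f)$, and both $f_{(d)}$ and $\bar f_{(d)}$ tend to $f^{\rm sos}$ as $d\to\infty$.*

**Proof** We have
$$f_{(d)}\le\bar f_{(d)}\le\bar f'_{(d)}=f'_{(d)}\le f^{\rm sos}.$$
The first inequality follows by applying $L\in K_d$ to $f-\lambda\in M_d$. The second holds because each member of $K'_d$ pulls back to a member of $K_d$. The last holds because $M_d+\mathfrak a\subseteq M_S$. Since $M_S$ is the increasing union of the $M_d$, the values $f_{(d)}$ tend to $f^{\rm sos}$. ∎

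**Notes 3.4** (1) Three steps of the earlier proofs have disappeared.

- *The annihilators.* Take $S=\{x,y,-xy\}$ and $d=2$. The multiplier $y$ is non-zero on $K_S$, but the weighted square $xy^2$ vanishes there. So unit multipliers can give zero, and the argument of [1] does not apply to them as it stands. This is why [6] and [12] pass to quotients and must check that the induced map has no non-trivial zero. In $W_i$ we need only that a non-zero real function has non-zero square.

- *The proof of closedness.* There is no Gram matrix parametrization and no proper map lemma, as in [6]. There is no argument with convergent sequences in the cone, as in [12]. Nor do we use, as [1] does, that the cone over a compact convex set avoiding $0$ is closed.

- *The case $L(1)=0$.* Separation from the closed cone does produce this case, however closedness is proved. For $n=d=1$, $S=\varnothing$ and $f=-x^2$, the nearest point construction of [6], in monomial coordinates, returns the coefficient of $x^2$. That functional must then be combined with a point evaluation. Our functional is strictly positive on $M'_d\setminus\{0\}$ from the start.

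What remains of the compactness and separation arguments is the proof of Lemma 2.1.

(2) Another route to the absence of a gap is to establish strict feasibility and quote the duality theorem of semidefinite programming. This is done in [5] for sets with interior, in [4] in the presence of a ball constraint, and in [3] for certain compact sets, with an algebraic reduction when there are equality constraints. The proof above needs neither a strictly feasible point nor that duality theorem.

(3) Theorem 3.1 and Corollary 3.2 do not use the standing assumption $\mathfrak a\subseteq M_S$ of [6]. They do use that $\mathfrak a$ is the full vanishing ideal, as does [6, Theorem 3.1]. We make no claim about the later variant [7, Lemma 4.1.4], in which the radical of $M_S\cap-M_S$ takes the place of $\mathfrak a$.

## 4 Stability Assumptions

For completeness we also prove the results of [6, Section 5]. The method here is Marshall's. We only replace his bound on roots by a direct estimate, and use one perturbation for both equivalences.

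A *perturbation* of a polynomial of degree $v$ is a change of its coefficients in degrees $\le v$. The set $K_S$ is *stably compact* if it is compact after every sufficiently small perturbation of $g_1,\dots,g_s$. A polynomial $f$ is *stably bounded from below* on $K_S$ if it is bounded from below there after every sufficiently small perturbation of $f,g_1,\dots,g_s$. We read $S\cup\{-f\}$ as the list $g_1,\dots,g_s,-f$.

Write $\hat g$ for the leading form of $g$, and $c(g)$ for the sum of the absolute values of the coefficients of $g-\hat g$.

**Theorem 4.1** [6]

(1) *If $\max_{1\le i\le s}(-\hat g_i)\ge\epsilon>0$ on the unit sphere, then every point of $K_S$ has norm at most $r_\epsilon=\max\{1,c(g_1)/\epsilon,\dots,c(g_s)/\epsilon\}$.*

(2) *$K_S$ is stably compact if and only if, for each unit vector $p$, some $\hat g_i(p)$ is negative.*

(3) *A non-constant $f$ is stably bounded from below on $K_S$ if and only if $K_{S\cup\{-f\}}$ is stably compact.*

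**Proof** (1) Given a unit vector $p$, choose $i$ with $\hat g_i(p)\le-\epsilon$. For $t>r_\epsilon$,
$$g_i(tp)\le-\epsilon t^{v_i}+c(g_i)t^{v_i-1}<0.$$

(2) If the condition holds, compactness of the sphere gives an $\epsilon$ as in (1). Then $\epsilon/2$ serves for all small perturbations, so the perturbed sets are closed and bounded. If the condition fails at $p$, add $\delta\langle p,\underline x\rangle^{v_i}$ to each $g_i$, with $\delta>0$ arbitrarily small. The coefficient of $t^{v_i}$ in $g_i(tp)$ becomes positive, so the perturbed set contains $tp$ for all large $t$.

(3) If $K_{S\cup\{-f\}}$ is compact, then $f$ is bounded from below on it and positive on the rest of $K_S$. Applied to small perturbations, this gives one implication. If $K_{S\cup\{-f\}}$ is not stably compact, perturb $g_1,\dots,g_s,-f$ as in (2). The perturbed $K_S$ contains $tp$ for large $t$, and the perturbed $f$ tends to $-\infty$ along this ray because $\deg(f)\ge1$. ∎

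Note: The hypothesis that $f$ is non-constant is tacit in [6, Theorem 5.3]. It is needed, as $f=-1$, $S=\varnothing$ shows.

**Corollary 4.2** [6] *Suppose $f$ is non-constant and stably bounded from below on $K_S$, with $0\in K_S$ and $f(0)=0$. Then $\max\{\hat f,-\hat g_1,\dots,-\hat g_s\}$ has a lower bound $\epsilon>0$ on the unit sphere. For any such $\epsilon$, the infimum of $f$ on $K_S$ is attained at a point of norm at most*
$$\rho_\epsilon=\max\{1,c(f)/\epsilon,c(g_1)/\epsilon,\dots,c(g_s)/\epsilon\}.$$

**Proof** Parts (3) and (2) of Theorem 4.1 give $\epsilon$. By part (1), $K_{S\cup\{-f\}}$ is compact and lies in the ball of radius $\rho_\epsilon$ about the origin. It contains $0$, and $f>0=f(0)$ on the rest of $K_S$. ∎

## References

[1] G. Blekherman, G. G. Smith and M. Velasco, *Sums of squares and varieties of minimal degree*. J. Amer. Math. Soc. **29**(2016), 893–913. arXiv:1308.0751.

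[2] P. Gordan, *Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten*. Math. Ann. **6**(1873), 23–28.

[3] S. Halaseh, V. Magron and M. Skomra, *Duality attainment and strict feasibility of the generalized moment problem and its relaxations*. Preprint, 2026, arXiv:2604.15072.

[4] C. Josz and D. Henrion, *Strong duality in Lasserre's hierarchy for polynomial optimization*. Optim. Lett. **10**(2016), 3–10. arXiv:1405.7334.

[5] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*. SIAM J. Optim. **11**(2001), 796–817.

[6] M. Marshall, *Optimization of polynomial functions*. Canad. Math. Bull. **46**(2003), 575–587.

[7] ———, *Positive Polynomials and Sums of Squares*. Math. Surveys Monogr. **146**, Amer. Math. Soc., 2008.

[8] V. Powers and C. Scheiderer, *The moment problem for non-compact semialgebraic sets*. Adv. Geom. **1**(2001), 71–88.

[9] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

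[10] M. Schweighofer, *Optimization of polynomials on compact semialgebraic sets*. SIAM J. Optim. **15**(2005), 805–825.

[11] ———, *Real Algebraic Geometry, Positivity and Convexity*. Lecture notes, arXiv:2205.04211.

[12] Y. Sekiguchi, T. Takenawa and H. Waki, *Real ideal and the duality of semidefinite programming for polynomial optimization*. arXiv:0901.2998.
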